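# CRITICAL EXPONENTS FOR THE SAMPLING RADIUS IN CONSTRAINED NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential optimality condition $\epsilon$-ANOC of Helou, Santos, and Simões uses gradients sampled within a radius $\epsilon_k$, tied to the multipliers by $\epsilon_k\|\mu^k\|\to0$. We ask for which $q$ the requirement $\epsilon_k(1+\|\mu^k\|)^q\to0$ makes the sampled condition equivalent to its exact version, in which the radius is zero. The critical exponent is $1$ for convex problems and $2$ for weakly convex problems. For locally Lipschitz semialgebraic problems of degree $d\ge2$ in $n\ge7$ variables it is $d^{\Theta(n^2)}$, although the Łojasiewicz exponents of such data are only $d^{O(n)}$. For constraints built from $C^\infty$ functions by maxima and minima, no rate suffices. We also study the penalty method PACNO, assuming that a relaxed feasible set is compact and that its reduction factors satisfy $\theta_\nu\le\theta_\xi$. Its feasible cluster points are guaranteed to satisfy the exact condition on weakly convex problems if and only if $\theta_\epsilon<\theta_\xi^2$.

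**Key words.** nonsmooth nonconvex optimization, sequential optimality condition, Goldstein subdifferential, Łojasiewicz exponent

**AMS subject classifications.** 90C26, 90C30, 90C46, 14P10

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz continuous, and let $x^*$ be a local minimizer of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le0. \tag{P}$$

Without a constraint qualification, Lagrange multipliers need not exist at $x^*$. Nevertheless, there are always sequences $x^k\to x^*$, $v^k\to0$, and $\{\mu^k\}\subset\mathbb R^p_+$ such that

$$v^k\in\partial f(x^k)+\sum_{i=1}^p\mu_i^k\,\partial c_i(x^k)\quad\text{and}\quad c_i(x^k)<0\Rightarrow\mu_i^k=0. \tag{1.1}$$

For smooth data, this is the *strong approximate Karush–Kuhn–Tucker* (SAKKT) condition [2, 10], which strengthens the AKKT condition [1]. Nonsmooth relatives are studied in [13].

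Numerical methods rarely land on the kinks at which (1.1) has to be checked. Helou, Santos, and Simões [11] therefore replaced the subdifferentials by convex hulls of gradients sampled within a radius $\epsilon_k$. They showed that $\epsilon_k\to0$ alone gives a weak test, and they added the requirement $\epsilon_k\|\mu^k\|\to0$. The resulting condition is called the $\epsilon$-ANOC. The complexity of computing related Goldstein KKT points is studied in [7, 9].

This leaves a basic question unanswered: *how small must the radius be, in terms of the multipliers, for sampling to lose nothing with respect to (1.1)?* When the multipliers are bounded, any vanishing radius will do. When they are unbounded, they amplify the sampling error. We call *critical exponent* of a class of problems the infimum of the $q$ for which $\epsilon_k(1+\|\mu^k\|)^q\to0$ always recovers (1.1). Our answers are as follows.

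| Objective and constraints | Critical exponent |
|---|---|
| convex | $1$ |
| weakly convex | $2$ |
| $\alpha$-semiconvex, $0<\alpha\le1$ | $1+1/\alpha$ |
| semialgebraic of degree $d\ge2$ in $n\ge7$ variables | between $d^{\lfloor(n-4)^2/8\rfloor}$ and $d^{O(n^2)}$ |
| maxima and minima of $C^\infty$ functions | $\infty$ (no rate suffices) |

The fourth line is the main result. Basu and Mohammad-Nezhad [3] proved that the Łojasiewicz exponent between two continuous semialgebraic functions on a compact set, all described in degree $d$, is at most $(8d)^{2(n+7)}$. One might thus expect a critical exponent $d^{O(n)}$. We show that the square on $n$ is unavoidable, even with a linear objective and one piecewise polynomial constraint.

The closest earlier results concern unconstrained problems. Goldstein stationarity with a given radius does not imply approximate Clarke stationarity within that radius [12, 16]. Tian, Zhou, and So [16] recover the implication, with a smaller sampling radius, when the subdifferential is outer Lipschitz continuous. These works involve no multipliers, and we know of no earlier determination of the exponents above.

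Our tools have classical sources. Lemma 3.2 is a Brøndsted–Rockafellar argument [5], and Theorem 4.2 uses effective quantifier elimination in the manner of [3]. The lower bound starts from the familiar chain of powers with Łojasiewicz exponent $d^n$ [3, Example 1]. The new step makes the subdifferential reuse one set of variables for many such chains.

Section 2 defines the conditions to be compared. Section 3 treats convex and semiconvex problems, and section 4 treats semialgebraic and piecewise smooth ones. Section 5 turns the exponents into parameter rules for the algorithm PACNO of [11]. Section 6 concludes the paper.

We use the following notation:

- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,\epsilon)$ is a closed ball.
- $a_+:=\max\{a,0\}$ and $V(x):=\sum_i c_i(x)_+$.
- $\partial g$ is the Clarke subdifferential. Its sum, product, and maximum rules [6, section 2.3] are used freely.
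- $\partial_\epsilon g(x):=\operatorname{conv}\partial g(\mathcal B(x,\epsilon))$ is the Goldstein subdifferential [8], so that $\partial_0g=\partial g$.
- $\mathcal I_\epsilon(x):=\{i: c_i(y)\ge0\text{ for some }y\in\mathcal B(x,\epsilon)\}$.

## 2. A scale of sampled optimality conditions.

We begin with the object that a sampling method produces.

**Definition 2.1** (certificate). *A certificate for* (P) *is a quadruple $(x,\epsilon,\mu,v)$, with $\epsilon\ge0$ and $\mu\in\mathbb R^p_+$, such that*

$$v\in\partial_\epsilon f(x)+\sum_{i=1}^p\mu_i\,\partial_\epsilon c_i(x)\quad\text{and}\quad i\notin\mathcal I_\epsilon(x)\Rightarrow\mu_i=0.$$

*It is exact if $\epsilon=0$.*

**Definition 2.2** (ANOC$_q$, exact ANOC). *Let $q\ge0$. A feasible point $x^*$ satisfies the ANOC$_q$ if there are certificates $(x^k,\epsilon_k,\mu^k,v^k)$ with*

$$x^k\to x^*,\qquad v^k\to0,\qquad \epsilon_k(1+\|\mu^k\|_1)^q\to0.$$

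*It satisfies the exact ANOC if these certificates can be taken exact, that is, if* (1.1) *holds.*

A certificate remains one when its radius is increased, so we may take $\epsilon_k>0$ in the ANOC$_q$. If $g$ is differentiable on a full-measure set $\mathcal D$, then [11, (2.1)] gives

$$\operatorname{cl}\operatorname{conv}\nabla g(\mathcal B(x,\epsilon)\cap\mathcal D)\subset\partial_\epsilon g(x)\subset\operatorname{cl}\operatorname{conv}\nabla g(\mathcal B(x,2\epsilon)\cap\mathcal D)\qquad(\epsilon>0). \tag{2.1}$$

Hence the ANOC$_0$ is the weak $\epsilon$-ANOC of [11], and the ANOC$_1$ is the $\epsilon$-ANOC. The conditions become stronger as $q$ grows, and the exact ANOC implies all of them.

We shall use the rule

$$\partial[(c_i)_+](y)\subset[0,1]\cdot\partial c_i(y),\qquad \partial[(c_i)_+](y)=\{0\}\ \text{ if }c_i(y)<0. \tag{2.2}$$

It shows, in the usual way, that a local minimizer $x^*$ satisfies the exact ANOC. Indeed, the minimizers of $f+kV+\|\cdot-x^*\|^2$ over a small ball around $x^*$ converge to $x^*$, and Fermat's rule at these points gives (1.1).

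**Definition 2.3** (critical exponent). *The critical exponent of a class of problems is the infimum of the $q\ge0$ such that, for every problem in the class, every point satisfying the ANOC$_q$ satisfies the exact ANOC.*

## 3. Convex and semiconvex problems.

**Definition 3.1** (semiconvexity). *Let $\alpha\in(0,1]$ and $K\ge0$. A function $g$ is $(\alpha,K)$-semiconvex on a set $B$ if*

$$g(z)\ge g(y)+\langle a,z-y\rangle-K\|z-y\|^{1+\alpha}\quad\text{for all }y,z\in B,\ a\in\partial g(y).$$

*It is $\alpha$-semiconvex if this holds near every point for some $K$, and weakly convex if it is $1$-semiconvex.*

Convex functions correspond to $K=0$. Functions with locally $\alpha$-Hölder gradients are $\alpha$-semiconvex, and so are finite maxima of such functions.

The next lemma converts a certificate into an exact one.

**Lemma 3.2.** *Let $(x,\epsilon,\mu,v)$ be a certificate, $0<\epsilon\le\delta$, and $L>0$. Suppose that $f$ and all the $c_i$ are $L$-Lipschitz and $(\alpha,K)$-semiconvex on a neighborhood of $\mathcal B(x,\delta)$. Then there is an exact certificate $(y,0,\hat\mu,\hat v)$ with $\|y-x\|<\delta$, $\hat\mu\le\mu$, and*

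$$\|\hat v-v\|\le(1+\|\mu\|_1)\left(\frac{6L\epsilon}{\delta}+8K\delta^\alpha\right). \tag{3.1}$$

*Proof.* Let $g$ be $f$ or one of the $c_i$. For $y\in\mathcal B(x,\epsilon)$, $a\in\partial g(y)$, and $z\in\mathcal B(x,\delta)$, we have $\|a\|\le L$ and $\|z-y\|\le2\delta$. Therefore

$$g(z)\ge g(x)+\langle a,z-x\rangle-2L\epsilon-4K\delta^{1+\alpha}. \tag{3.2}$$

This inequality is affine in $a$, so it holds for every $a\in\partial_\epsilon g(x)$.

Put $\Phi:=f+\sum_i\mu_i(c_i)_+$. If $\mu_i>0$, then $c_i(x)\ge-L\epsilon$, and so $c_i(x)\ge c_i(x)_+-L\epsilon$. Summing the inequalities (3.2) and using $c_i(z)_+\ge c_i(z)$, we obtain, on $\mathcal B(x,\delta)$,

$$\Phi(z)\ge\Phi(x)+\langle v,z-x\rangle-E,\qquad E:=(1+\|\mu\|_1)(3L\epsilon+4K\delta^{1+\alpha}).$$

The function $\Phi(z)-\langle v,z-x\rangle+(2E/\delta)\|z-x\|$ equals $\Phi(x)$ at the center of this ball and is at least $\Phi(x)+E$ on its boundary. Its minimum over the ball is thus attained at an interior point $y$. Fermat's rule gives $\hat v\in\partial\Phi(y)$ with $\|\hat v-v\|\le2E/\delta$. By (2.2), $\hat v$ belongs to an exact certificate at $y$ with multipliers $\hat\mu\le\mu$. □

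**Theorem 3.3.** *If $f$ and all the $c_i$ are $\alpha$-semiconvex, then the ANOC$_{1+1/\alpha}$ is equivalent to the exact ANOC. If they are convex, then the ANOC$_1$ is equivalent to the exact ANOC.*

*Proof.* Take certificates as in Definition 2.2, with $\epsilon_k>0$, and fix $L$ and $K$ valid near $x^*$. In the first case, apply Lemma 3.2 for large $k$ with $\delta_k=\epsilon_k^{1/(1+\alpha)}$. The bound (3.1) becomes

$$(6L+8K)\left[\epsilon_k(1+\|\mu^k\|_1)^{1+1/\alpha}\right]^{\alpha/(1+\alpha)}\to0.$$

In the convex case, take $K=0$ and $\delta_k=[\epsilon_k(1+\|\mu^k\|_1)]^{1/2}$. The bound becomes $6L\delta_k\to0$. □

Two examples show that these exponents cannot be lowered.

*Example* 3.4. For $\beta>1$, consider

$$\min\ x_1\quad\text{s.t.}\quad c_\pm(x)=\pm x_2-|x_1|^\beta\le0. \tag{3.3}$$

We claim that the origin satisfies the ANOC$_q$ if and only if $q<\beta/(\beta-1)$. In particular, it violates the exact ANOC.

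For $\tau>0$, the choices $x=(\tau,0)$, $\epsilon=\tau^\beta$, $\mu_\pm=1/(2\beta\tau^{\beta-1})$, and $v=0$ give a certificate. Letting $\tau\downarrow0$ proves the "if" part.

Conversely, take certificates with $x\to0$, $\epsilon\to0$, and $v\to0$, the index $k$ being omitted. Their two components give

$$\beta\|\mu\|_1(|x_1|+\epsilon)^{\beta-1}\ge1-v_1\quad\text{and}\quad\mu_+-\mu_-=v_2.$$

Hence both multipliers are eventually positive. There are then $y^\pm\in\mathcal B(x,\epsilon)$ with $\pm y_2^\pm\ge|y_1^\pm|^\beta$. Adding these inequalities yields $2\epsilon\ge2(|x_1|-\epsilon)_+^\beta$, so that $|x_1|+\epsilon\le3\epsilon^{1/\beta}$. Consequently, $\|\mu\|_1\epsilon^{(\beta-1)/\beta}$ stays bounded away from zero, which proves the claim.

*Example* 3.5. For $\beta>1$, consider the convex problem

$$\min\ x_1\quad\text{s.t.}\quad c(x)=(|x_1|^\beta+|x_2|^\beta)^{1/\beta}-x_1\le0$$

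and the feasible point $x^*=(1,0)$. The average of the gradients of $c$ at $(1,\pm\epsilon)$ is $(-\eta,0)$, where

$$\eta=1-(1+\epsilon^\beta)^{-(\beta-1)/\beta}\sim\frac{\beta-1}{\beta}\,\epsilon^\beta.$$

Thus $(x^*,\epsilon,1/\eta,0)$ is a certificate, and the ANOC$_q$ holds for $q<1/\beta$.

Near $x^*$, the function $c$ is $C^1$, and $|\partial c/\partial x_1|\le C|x_2|\,|\partial c/\partial x_2|$ for some constant $C$. Every exact certificate near $x^*$ therefore has $|v_1-1|\le C|x_2||v_2|$. The exact ANOC fails.

Taking $\beta=1+\alpha$ in Example 3.4 and letting $\beta\downarrow1$ in Example 3.5, we obtain the first three lines of the table.

**Corollary 3.6.** *The critical exponent is $1$ for convex problems and $1+1/\alpha$ for $\alpha$-semiconvex problems. It is $2$ for every class that consists of weakly convex problems and contains the quadratic problem* (3.3) *with $\beta=2$.*

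*Remark* 3.7. For data with locally Lipschitz gradients, [11, Theorem 3.2] shows that the $\epsilon$-ANOC implies AKKT. Example 3.4 with $\beta\ge2$ shows that the conditions ANOC$_q$, $1\le q\le2$, are pairwise different for such data. By Theorem 3.3, the scale stops at $q=2$, where it becomes SAKKT.

## 4. Semialgebraic and piecewise smooth problems.

We say that a set is *described in degree $d$* if it is a finite Boolean combination of sets $\{Q>0\}$ and $\{Q=0\}$, where each $Q$ is a polynomial of degree at most $d$. Let $\mathcal A(n,d)$ be the class of problems (P) in $\mathbb R^n$ for which the graphs of $f$ and of all the $c_i$ are described in degree $d$. The numbers of constraints and of polynomials are unrestricted. Any function built from polynomials of degree at most $d$ by finitely many maxima and minima has such a graph.

### 4.1. The upper bound.

We use the following case of effective quantifier elimination [4, Theorem 14.16]. *If a subset of $\mathbb R^k\times\mathbb R^2$ is described in degree $d\ge2$, then its projection onto $\mathbb R^2$ is described in degree $d^{O(k)}$. The bound does not depend on the number of polynomials.*

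**Lemma 4.1.** *Let $g:\mathbb R^n\to\mathbb R$ be continuous, with graph described in degree $d$. Then $g$ is differentiable on a full-measure set $\mathcal D$ for which $\{(y,g(y),\nabla g(y)):y\in\mathcal D\}$ is described in degree $d$.*

*Proof.* Let $Q_1,\dots,Q_s\in\mathbb R[y,t]$ be the irreducible factors, up to scalars, of the nonconstant polynomials describing the graph. Since the graph has empty interior, it lies in the union of their zero sets.

Let $\mathcal D$ be the set of points $y$ such that exactly one $Q_l$ vanishes at $(y,g(y))$ and, for this index, $\partial_tQ_l(y,g(y))\ne0$. Near such a point, continuity gives $Q_l(\cdot,g(\cdot))=0$. By the implicit function theorem, $g$ is smooth there, and $\nabla g(y)$ is the unique solution $a$ of

$$\partial_tQ_l(y,g(y))\,a+\nabla_yQ_l(y,g(y))=0.$$

All these conditions have degree at most $d$ in $(y,t,a)$.

If $y\notin\mathcal D$, then either $y$ is a zero of a factor not involving $t$, or $(y,g(y))$ is a common zero of a coprime pair $Q_l,Q_{l'}$ or $Q_l,\partial_tQ_l$. Eliminating $t$, we see that $y$ is a zero of one of finitely many nonzero polynomials. Hence $\mathcal D$ has full measure. □

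**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $d\ge2$ and every problem in $\mathcal A(n,d)$, the ANOC$_N$ with $N=d^{Cn^2}$ is equivalent to the exact ANOC.*

*Proof.* Suppose that the feasible point $x^*$ violates the exact ANOC. Then there is $\eta>0$ such that no exact certificate has both $\|x-x^*\|\le\eta$ and $\|v\|\le\eta$.

Write $c_0:=f$, and let $\mathcal D_i$ be given by Lemma 4.1 for $c_i$. Let $S$ be the set of pairs $(\tau,\epsilon)\in(0,1)^2$ for which there exist $x\in\mathcal B(x^*,\eta)$ and, for $j=1,\dots,n+2$, indices $i_j\in\{0\}\cup\mathcal I_\epsilon(x)$, weights $\lambda_j\ge0$, and points $y^j\in\mathcal B(x,\epsilon)\cap\mathcal D_{i_j}$ such that

$$\sum_{i_j=0}\lambda_j=1,\qquad\tau\sum_{i_j>0}\lambda_j\le1,\qquad v:=\sum_j\lambda_j\nabla c_{i_j}(y^j)\ \text{ has }\ \|v\|\le\eta. \tag{4.1}$$

The choice of the indices is a finite disjunction. Besides $x$ and $v$, each $j$ needs $3n+3$ real variables: the weight, the point $y^j$ with its value and gradient, and a point with its value witnessing $i_j\in\mathcal I_\epsilon(x)$. So $S$ is the projection of a set described in degree $d$ in $O(n^2)$ variables. Hence $S$ is described in degree $N=d^{Cn^2}$.

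For $\tau\in(0,1)$, put

$$\underline\epsilon(\tau):=\inf\big(\{\epsilon:(\tau,\epsilon)\in S\}\cup\{1\}\big).$$

We claim that $\underline\epsilon(\tau)>0$. Otherwise, grouping the terms of (4.1) by index gives certificates with $\epsilon\to0$, $\|\mu\|_1\le1/\tau$, $\|x-x^*\|\le\eta$, and $\|v\|\le\eta$. Clarke subdifferentials are convex, locally bounded, and upper semicontinuous. A subsequence therefore converges to an exact certificate, contradicting the choice of $\eta$.

If $\underline\epsilon(\tau)<1$, then $(\tau,\underline\epsilon(\tau))$ lies on the boundary of $S$. It is thus a zero of one of the finitely many nonzero polynomials $R$ describing $S$. Since $\underline\epsilon(\tau)>0$, we may divide $R$ by a power of $\epsilon$ and assume that $R(\cdot,0)\not\equiv0$. Then $|R(\tau,0)|$ is at least a positive multiple of $\tau^N$ for small $\tau$. On the other hand,

$$|R(\tau,0)|=|R(\tau,0)-R(\tau,\underline\epsilon(\tau))|$$

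is at most a constant multiple of $\underline\epsilon(\tau)$. Consequently, there are $\gamma,\tau_0\in(0,1)$ such that

$$\underline\epsilon(\tau)\ge\gamma\tau^N\quad\text{for all }\tau\in(0,\tau_0]. \tag{4.2}$$

Now suppose that $x^*$ satisfies the ANOC$_N$, with $\epsilon_k>0$. By (2.1), $v^k$ is within $\eta/2$ of a finite combination of gradients taken in $\mathcal B(x^k,2\epsilon_k)$. In this combination, the gradients of $f$ have total weight $1$, and those of $c_i$ have total weight $\mu_i^k$. Apply Carathéodory's theorem for cones to the vectors $(\nabla f(y),1,0)$ and $(\nabla c_i(y),0,1)$ of $\mathbb R^{n+2}$. This reduces the number of terms to $n+2$.

Hence $(\tau_k,2\epsilon_k)\in S$ for large $k$, where $\tau_k:=\tau_0/(1+\|\mu^k\|_1)$. By (4.2), $2\epsilon_k(1+\|\mu^k\|_1)^N\ge\gamma\tau_0^N$, a contradiction. □

### 4.2. The lower bounds.

The next lemma builds a constraint with $m+1$ distinguished gradients, all of which are needed to balance the objective. Each is available only on the closure of a prescribed open set.

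Let $m\ge1$, let $g_0,\dots,g_m:\mathbb R^\ell\to\mathbb R$ be locally Lipschitz, and put $U_j:=\{g_j>0\}$. Write $x=(t,s,w)\in\mathbb R\times\mathbb R^m\times\mathbb R^\ell$, and denote by $u$ the first coordinate of $w$. Define

$$P_0(x):=ut-\sum_{j=1}^ms_j,\qquad P_j(x):=s_j\quad(1\le j\le m),$$

and consider

$$\min\ f(x)=-t\quad\text{s.t.}\quad c(x)=\max\Big\{0,\ \max_{0\le j\le m}\min\{P_j(x),g_j(w)\}\Big\}\le0. \tag{4.3}$$

Every point $(0,0,w)$ is feasible. Since $c\ge0$, the constraint belongs to $\mathcal I_\epsilon(x)$ for all $x$ and $\epsilon$. We write $e_t$ and $e_{s_j}$ for the coordinate vectors of $t$ and $s_j$.

**Lemma 4.3.** (a) *If $u=0$ throughout $\bigcap_j\operatorname{cl}U_j$, then the origin violates the exact ANOC for* (4.3).

(b) *Suppose that $w^j\in U_j$, $0\le j\le m$, all have first coordinate $\tau>0$, and put $y^j:=(0,0,w^j)$. Then there are $b_j\in\partial c(y^j)$ with $\nabla f+\tau^{-1}\sum_jb_j=0$. In particular, $(x,\epsilon,(m+1)/\tau,0)$ is a certificate whenever $\mathcal B(x,\epsilon)$ contains all the $y^j$.*

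*Proof.* (a) Fix any $x=(t,s,w)$, and let $J:=\{j:w\in\operatorname{cl}U_j\}$. For $j\notin J$, we have $g_j\le0$ near $w$, so the $j$th term can be dropped from (4.3) near $x$. Thus

$$\partial c(x)\subset\operatorname{conv}\Big(\{0\}\cup\bigcup_{j\in J}\big(\{\nabla P_j(x)\}\cup\partial g_j(w)\big)\Big), \tag{4.4}$$

where the elements of $\partial g_j(w)$ have zero $t$- and $s$-components.

If $u=0$ or $0\notin J$, put $\hat e:=e_t$. Otherwise, the hypothesis provides $j_0\ge1$ outside $J$, and we put $\hat e:=e_t+ue_{s_{j_0}}$. In either case, $\hat e$ is orthogonal to the right-hand side of (4.4). Every exact certificate at $x$ therefore has $\langle v,\hat e\rangle=-1$, and so $\|v\|\ge(1+u^2)^{-1/2}$.

(b) Fix $j$ and $0<\delta<g_j(w^j)$. At $t=0$, the values $P_0,\dots,P_m$ are arbitrary subject to having sum zero. Choose $s$ so that $P_j=\delta$ and $P_i=-\delta/m$ for $i\ne j$. Then $c=P_j$ near $(0,s,w^j)$. Letting $\delta\downarrow0$ gives $b_j:=\nabla P_j(y^j)\in\partial c(y^j)$. Finally, $\sum_jb_j=\tau e_t=-\tau\nabla f$. □

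It remains to find sets of low degree that come extremely close to meeting, without doing so.

**Theorem 4.4.** *Let $d\ge2$, $n\ge7$, and $N=d^{\lfloor(n-4)^2/8\rfloor}$. There is a problem in $\mathcal A(n,d)$, with a linear objective and one constraint built from polynomials by maxima and minima, for which the origin satisfies the ANOC$_q$ for every $q<N$ but violates the exact ANOC. Consequently, the critical exponent of $\mathcal A(n,d)$ is $d^{\Theta(n^2)}$.*

*Proof.* Let $m$ be an integer nearest to $(n-4)/4$, and let $r:=n-4-2m$. Then $m,r\ge1$, and

$$mr=\frac{(n-4)^2}{8}-2\Big(m-\frac{n-4}{4}\Big)^2=\Big\lfloor\frac{(n-4)^2}{8}\Big\rfloor,$$

because $mr$ is an integer and the subtracted term is at most $1/2$. With $D:=d^r$, we have $N=D^m$.

We use (4.3) with $w=(u_0,\dots,u_m,z_0,\dots,z_{r+1})$ and $u=u_0$. The total number of variables is $2m+r+4=n$. Put $g_0:=-u_m$ and, for $1\le j\le m$,

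$$g_j:=\min\Big\{u_{j-1},\ \ z_0,\ \ z_1-u_{j-1}z_0,\ \ \min_{1\le l\le r}\big(z_{l+1}z_0^{d-1}-z_l^d\big),\ \ u_jz_0-z_{r+1}\Big\}.$$

All the polynomials involved have degree at most $d$. For $j\ge1$, we have $w\in U_j$ if and only if $z_0>0$ and the ratios $\zeta_l:=z_l/z_0$ satisfy

$$0<u_{j-1}<\zeta_1,\qquad\zeta_l^d<\zeta_{l+1}\quad(1\le l\le r),\qquad\zeta_{r+1}<u_j. \tag{4.5}$$

The system (4.5) has a solution $\zeta$ exactly when $u_{j-1}>0$ and $u_j>u_{j-1}^D$.

It follows that $u_{j-1}\ge0$ and $u_j\ge u_{j-1}^D$ on $\operatorname{cl}U_j$, while $u_m\le0$ on $\operatorname{cl}U_0$. On the intersection of these closures, $0\le u_0^N\le u_m\le0$. By Lemma 4.3(a), the origin violates the exact ANOC.

For $\tau\in(0,1)$, let $w(\tau)$ have coordinates $u_j=\tau^{D^j}$ and $z=0$, and put $x(\tau):=(0,0,w(\tau))$. We modify $w(\tau)$ to obtain points $w^j\in U_j$.

- For $j=0$, replace $u_m=\tau^N$ by $-\tau^N$.
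- For $j\ge1$, increase $u_j$ by $\tau^N$ and choose a solution $\zeta$ of (4.5). Then set $z=\sigma(1,\zeta)$, with $\sigma>0$ so small that $\|z\|\le\tau^N$.

Each $w^j$ has first coordinate $\tau$ and lies within $2\tau^N$ of $w(\tau)$. By Lemma 4.3(b),

$$\big(x(\tau),\ 2\tau^N,\ (m+1)/\tau,\ 0\big)$$

is a certificate. Letting $\tau\downarrow0$ gives the ANOC$_q$ for $q<N$. The last assertion follows with Theorem 4.2. □

*Remark* 4.5. The inequalities defining $U_j$ are homogeneous in $z$. Each $U_j$ can therefore use the ratios $z_l/z_0$ to raise a number to the power $d^r$, however small $z$ is. At $z=0$, all $m$ closures use the same variables for different computations, and their exponents multiply. There is no conflict with [3], since the slice $z=0$ of $\operatorname{cl}U_j$ is bounded by the hypersurface $u_j=u_{j-1}^D$, of degree $d^r$.

*Remark* 4.6. The construction also applies without constraints. Replace $P_0$ by $(m+1)t-\sum_js_j$, and let $F:=-t+c$. The proof of Lemma 4.3(b) gives $0\in\partial_{2\tau^N}F(x(\tau))$. The proof of Lemma 4.3(a), with $e_t+(m+1)e_{s_{j_0}}$ as the second choice of $\hat e$, shows that all Clarke stationary points of $F$ lie in $\{u_0=0\}$. Thus, for a piecewise polynomial of degree $d$, a Goldstein stationary point of radius $\epsilon$ can lie at distance at least $(\epsilon/2)^{1/N}$ from every Clarke stationary point, for all small $\epsilon$.

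With smooth pieces in place of polynomials, four variables defeat every rate.

**Theorem 4.7.** *Let $\varphi:[0,\infty)\to(0,\infty)$ be any function. There is a problem in $\mathbb R^4$, with a linear objective and one constraint built from $C^\infty$ functions by maxima and minima, with the following properties. The origin is feasible and violates the exact ANOC, and there are certificates $(x^k,\epsilon_k,\mu^k,0)$ with $x^k\to0$, $\epsilon_k\to0$, and $\epsilon_k\varphi(\mu^k)\to0$.*

*Proof.* Choose $\psi\in C^\infty(\mathbb R)$ that vanishes at $0$, is positive elsewhere, and satisfies $\psi(1/k)\le1/(k\varphi(2k))$ for all $k$. Such a function is obtained by summing nonnegative bump functions, compactly supported in $\mathbb R\setminus\{0\}$, with sufficiently small positive coefficients.

Use (4.3) with $m=1$, $w=(u,z)$, $g_0=-z$, and $g_1=z-\psi(u)$. On $\operatorname{cl}U_0\cap\operatorname{cl}U_1$ we have $\psi(u)\le0$, so Lemma 4.3(a) applies. Apply Lemma 4.3(b) to $w^0=(1/k,-\psi(1/k))$ and $w^1=(1/k,2\psi(1/k))$. It gives certificates with $x^k=(0,0,1/k,0)$, $\epsilon_k=2\psi(1/k)$, and $\mu^k=2k$. □

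## 5. Consequences for a penalty algorithm.

The method PACNO [11, Algorithm 4.1] is based on the function

$$\Psi_{\xi,\rho}:=(1-V/\xi)_+\,(f-\rho)+V.$$

Its parameters are $\theta_\xi,\theta_\epsilon,\theta_\nu\in(0,1)$, $\xi_1,\epsilon_1,\nu_1,M>0$, and $\rho_1\ge0$. Write $\Psi_k:=\Psi_{\xi_k,\rho_k}$. With all stopping tolerances set to zero, iteration $k$ is as follows.

1. Take as $x^k$ any point of
$$\mathcal S_k:=\{x:\Psi_k(x)\le\Psi_k(x^{k-1}),\ \operatorname{dist}(0,\partial_{\epsilon_k}\Psi_k(x))\le\nu_k\}.$$
If this set is empty, take a feasibility step instead.
2. Set $\xi_{k+1}=\xi_k-(1-\theta_\xi)(\xi_k-V(x^k))_+$.
3. Keep $\rho_{k+1}=\rho_k$ if $f(x^k)\le\rho_k-M$. Otherwise, set $\rho_{k+1}=\rho_k+2(M+(f(x^k)-\rho_k)_+)$.
4. Set $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$ and $\nu_{k+1}=\theta_\nu\nu_k$.

A *run* is any sequence allowed by these rules. We keep the standing hypothesis of [11].

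*Assumption* 5.1. The set $\{V\le a\}$ is compact for some $a>0$.

Under this assumption, [11, Lemmas 4.2 and 4.5] state the following. *If $\liminf V(x^k)=0$, then $\xi_k\to0$ and, for all large $k$, the set $\mathcal S_k$ is nonempty and $\rho_k$ equals a constant $\bar\rho$.*

For $\theta_\epsilon<\theta_\xi$, [11, Theorem 4.6] asserts that each cluster point satisfies either the $\epsilon$-ANOC or $0\in\partial V(x^*)$. The second alternative holds at every feasible point, so that statement does not settle the feasible case. Further analyses of PACNO are given in [14, 15]. What we need here is a growth rate for the multipliers, and it comes from the next lemma.

**Lemma 5.2.** *Under Assumption 5.1, if a run has a feasible cluster point, then there is $\gamma>0$ such that $\Delta_k:=\xi_k-V(x^k)\ge\gamma\theta_\xi^k$ for all large $k$.*

*Proof.* Consider only indices so large that $x^k\in\mathcal S_k$ and $\rho_k=\bar\rho$. By step 3, $h_k:=\bar\rho-f(x^k)\ge M$. We have $\Psi_{\xi,\rho}=V\ge\xi$ where $V\ge\xi$, and

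$$\Psi_{\xi,\rho}=\xi-\frac{(\xi-V)(\rho-f+\xi)}{\xi}\quad\text{where }V\le\xi. \tag{5.1}$$

Since $0<\xi_k\to0$, step 2 gives $\Delta_{k_0}>0$ for some such index $k_0$.

Suppose that $\Delta_k>0$. Then $\xi_{k+1}-V(x^k)=\theta_\xi\Delta_k$, and (5.1) gives $\Psi_{k+1}(x^k)<\xi_{k+1}$. The inequality $\Psi_{k+1}(x^{k+1})\le\Psi_{k+1}(x^k)$ thus forces $\Delta_{k+1}>0$. By (5.1) again, it also gives

$$\Delta_{k+1}(h_{k+1}+\xi_{k+1})\ge\theta_\xi\Delta_k(h_k+\xi_{k+1})\ge\theta_\xi\,\frac{M+\xi_{k+1}}{M+\xi_k}\,\Delta_k(h_k+\xi_k).$$

The last step uses $h_k\ge M$ and $\xi_{k+1}\le\xi_k$. The quotients telescope, so $\Delta_k(h_k+\xi_k)$ is at least a positive multiple of $\theta_\xi^k$ for $k\ge k_0$.

Finally, $V(x^k)<\xi_k\to0$. By Assumption 5.1, the iterates are bounded, and hence so is $h_k$. □

**Theorem 5.3.** *Let Assumption 5.1 hold, and let $q\ge1$. If $\theta_\nu\le\theta_\xi$ and $\theta_\epsilon<\theta_\xi^q$, then every feasible cluster point of every run satisfies the ANOC$_q$.*

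*Proof.* Take a run with a feasible cluster point. By Lemma 5.2 and its proof, the iterates are bounded and $\epsilon_k/\Delta_k\to0$. Hence there is a constant $H$ such that, for large $k$ and all $y\in\mathcal B(x^k,\epsilon_k)$,

$$A(y):=\frac{\xi_k-V(y)}{\xi_k}\ge\frac{\Delta_k}{2\xi_k},\qquad0<B(y):=\frac{\bar\rho-f(y)+\xi_k}{\xi_k}\le\frac H{\xi_k}.$$

The product rule applied to (5.1) gives $\partial\Psi_k(y)\subset A(y)\partial f(y)+B(y)\partial V(y)$.

Choose $r^k\in\partial_{\epsilon_k}\Psi_k(x^k)$ with $\|r^k\|\le\nu_k$. By (2.2), it is a finite sum

$$r^k=\sum_j\lambda_j\Big(A(y^j)a_j+B(y^j)\sum_i\vartheta_{ij}b_{ij}\Big).$$

Here the $\lambda_j$ are convex weights, $y^j\in\mathcal B(x^k,\epsilon_k)$, $a_j\in\partial f(y^j)$, and $b_{ij}\in\partial c_i(y^j)$. The numbers $\vartheta_{ij}\in[0,1]$ vanish when $c_i(y^j)<0$.

Dividing by $\sum_j\lambda_jA(y^j)\ge\Delta_k/(2\xi_k)$ produces a certificate $(x^k,\epsilon_k,\mu^k,v^k)$ with

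$$\mu_i^k\le\frac{2H}{\Delta_k}=O(\theta_\xi^{-k}),\qquad\|v^k\|\le\frac{2\nu_k\xi_k}{\Delta_k}=O\big(\xi_k(\theta_\nu/\theta_\xi)^k\big).$$

Thus $v^k\to0$ and $\epsilon_k(1+\|\mu^k\|_1)^q=O((\theta_\epsilon/\theta_\xi^q)^k)\to0$. □

Our lower bounds can be realized by runs of the method.

**Theorem 5.4.** *Fix the parameters of PACNO, and suppose that $\theta_\epsilon\ge\theta_\xi^N$, where either*

(i) *$N=2$, or*

(ii) *$N=d^{\lfloor(n-4)^2/8\rfloor}$, with $d\ge2$ and $n\ge7$.*

*Then there are a problem satisfying Assumption 5.1 and a run of feasible iterates converging to a point that violates the exact ANOC. The problem has quadratic data in $\mathbb R^2$ in case* (i), *and it belongs to $\mathcal A(n,d)$ in case* (ii).

*Proof.* Start from (3.3) with $\beta=2$ in case (i), and from the problem of Theorem 4.4 in case (ii). The objective is linear in both. For small $\tau>0$, there are feasible points $x(\tau)$, feasible points $y^0,\dots,y^m\in\mathcal B(x(\tau),2\tau^N)$, and vectors $b_j\in\partial V(y^j)$ such that

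$$\nabla f+\frac1{\gamma\tau}\sum_{j=0}^mb_j=0. \tag{5.2}$$

Moreover, $x(\tau)\to0$ as $\tau\downarrow0$, and $f(y^j)=f(x(\tau))$ is nondecreasing in $\tau$. In case (ii), these facts were established above with $\gamma=1$. In case (i), take $m=1$, $\gamma=4$, $x(\tau)=(\tau,0)$, the points $(\tau,\pm\tau^2)$, and the vectors $(-2\tau,\pm1)$.

Choose $\tau_1>0$ such that $2\tau_1^N\le\epsilon_1$ and all these points lie in the open unit ball for $\tau\le\tau_1$. Modify the problem in three ways:

- add the constraint $\|x\|^2-1\le0$;
- multiply all constraints by $\kappa:=(m+1)\xi_1/(\gamma\tau_1M)$;
- add a constant to $f$ so that $\rho_1-f(x(\tau_1))=M$.

Assumption 5.1 now holds, and the origin still violates the exact ANOC. For the new infeasibility measure, $\kappa b_j\in\partial V(y^j)$.

Put $\tau_k:=\tau_1\theta_\xi^{k-1}$, $x^k:=x(\tau_k)$, and $x^0:=x^1$. Along this sequence, steps 2 and 3 give $\xi_k=\xi_1\theta_\xi^{k-1}$ and $\rho_k=\rho_1$. Since $\Psi_k=f-\rho_1$ on the feasible set, the descent requirement holds. Also, $2\tau_k^N\le\epsilon_k$. It remains to show that $0\in\partial_{\epsilon_k}\Psi_k(x^k)$.

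Take the points $y^j$ associated with $\tau_k$, and let $\sigma_k:=1+(\rho_1-f(x^k))/\xi_k\ge M/\xi_k$. Near $y^j$,

$$\Psi_k=f-\rho_1+\sigma_kV-V\cdot(f-f(y^j))/\xi_k.$$

The last term is a product of two Lipschitz functions vanishing at $y^j$, so its Clarke subdifferential at $y^j$ is $\{0\}$. Hence $\partial\Psi_k(y^j)=\nabla f+\sigma_k\partial V(y^j)$.

Since $y^j$ minimizes $V$, the convex set $\partial V(y^j)$ contains $0$. Thus $\nabla f+\lambda b_j\in\partial\Psi_k(y^j)$ for every $\lambda\in[0,\kappa\sigma_k]$. The value $\lambda=(m+1)/(\gamma\tau_k)=\kappa M/\xi_k$ is admissible. Averaging over $j$ and using (5.2) completes the proof. □

Combining Theorems 3.3, 4.2, 5.3, and 5.4 gives the parameter rules.

**Corollary 5.5.** *Fix parameters with $\theta_\nu\le\theta_\xi$, and consider problems satisfying Assumption 5.1. The guarantee that every feasible cluster point of every run satisfies the exact ANOC*

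(a) *holds for convex problems if $\theta_\epsilon<\theta_\xi$;*

(b) *holds for weakly convex problems if and only if $\theta_\epsilon<\theta_\xi^2$;*

(c) *holds for $\mathcal A(n,d)$, with $d\ge2$ and $n\ge7$, if $\log\theta_\epsilon/\log\theta_\xi>d^{Cn^2}$, and fails if $\log\theta_\epsilon/\log\theta_\xi\le d^{\lfloor(n-4)^2/8\rfloor}$.*

*Remark* 5.6. The experiments in [11] use $\theta_\xi=\theta_\nu=1/2$ and $\theta_\epsilon=1/4$. These values lie exactly on the boundary in (b), where the guarantee fails. Any smaller $\theta_\epsilon$ restores it. The negative statements concern the freedom allowed in step 1, and they make no claim about a particular inner solver.

## 6. Conclusion.

We have determined how fast a sampling radius must shrink, relative to the multipliers, for the sampled optimality condition to agree with the exact one. The coupling chosen in [11] has the critical exponent for convex problems. Squaring the multiplier norm is sufficient for weakly convex problems, and no smaller power is. In both cases, PACNO attains the exact condition at its feasible cluster points under Assumption 5.1 and explicit rules for its parameters.

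For semialgebraic data, the critical exponent is $d^{\Theta(n^2)}$, and for maxima and minima of smooth functions no rate is enough. We have not determined the best constant in front of $n^2$. Our construction shows that it is at least $1/8$.

## REFERENCES

[1] R. Andreani, G. Haeser, and J. M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), pp. 627–641.

[2] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *Strict constraint qualifications and sequential optimality conditions for constrained optimization*, Math. Oper. Res., 43 (2018), pp. 693–717.

[3] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

[4] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[5] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

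[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[7] Y. Ding and Y.-x. Yuan, *Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints*, arXiv:2611.06739.

[8] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Programming, 13 (1977), pp. 14–22.

[9] B. Grimmer and Z. Jia, *Goldstein stationarity in Lipschitz constrained optimization*, arXiv:2310.03690.

[10] G. Haeser and M. L. Schuverdt, *On approximate KKT condition and its extension to continuous variational inequalities*, J. Optim. Theory Appl., 149 (2011), pp. 528–539.

[11] E. S. Helou, S. A. Santos, and L. E. A. Simões, *A new sequential optimality condition for constrained nonsmooth optimization*, SIAM J. Optim., 30 (2020), pp. 1610–1637.

[12] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, in Advances in Neural Information Processing Systems 34, 2021.

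[13] P. Mehlitz, *Asymptotic stationarity and regularity for nonsmooth optimization problems*, arXiv:2006.09734.

[14] R. W. Prado, S. A. Santos, and L. E. A. Simões, *On the convergence analysis of a penalty algorithm for nonsmooth optimization and its performance for solving hard-sphere problems*, Numer. Algorithms, 91 (2022).

[15] R. W. Prado, S. A. Santos, and L. E. A. Simões, *On the fulfillment of the complementary approximate Karush–Kuhn–Tucker conditions and algorithmic applications*, J. Optim. Theory Appl., 197 (2023).

[16] L. Tian, K. Zhou, and A. M.-C. So, *On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions*, in Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.
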